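# Fundamental Frequencies and Gaussian Optimality for Private Mean Estimation in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the optimal error of differentially private mean estimation, for every compact domain in $\mathbb R^d$ and every error norm, with no dimension-dependent gap. The governing quantity $\Phi$ is the largest fundamental frequency of the unit error ball under a Brownian motion whose covariance comes from a distribution on the domain. For $n\gtrsim d/\varepsilon$ records, the optimal $(\varepsilon,\delta)$-private error lies between $c\Phi/(\varepsilon n)$ and $C\Phi\log(1/\delta)/(\varepsilon n)$, and both ends occur. The cost of correlated Gaussian noise matches $\Phi$ up to a factor $O(\sqrt{\log d})$, which is sharp. It matches up to a dimension-free factor exactly in spaces of finite cotype, including $\ell_1$ and the trace class. The proof rests on a Cramér–Rao inequality valid in every norm. As an application, small-ball estimates for the Brownian sheet improve the lower bound for private multidimensional range counting.

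## 1 Introduction and Main Results

### 1.1 The private mean problem in an arbitrary norm

Let $K\subset\mathbb R^d$ be compact, and let $\|\cdot\|$ be a norm with open unit ball $B$. A mechanism $M$ receives $D\in K^n$ and estimates its mean $\mu(D)$. Answering $d$ linear queries is the case in which $K$ is the set of columns of the query matrix. Put

$$
\operatorname{err}(M)=\sup_{D\in K^n}\mathbb E\|M(D)-\mu(D)\|,
$$

and let $\operatorname{opt}_{\varepsilon,\delta}(K,n)$ be its infimum over $(\varepsilon,\delta)$-differentially private mechanisms.

The standard method adds Gaussian noise with one covariance that dominates every possible change of a record. Its error is proportional to

$$
\Gamma(K)=\inf\bigl\{\mathbb E\|N^{1/2}G\|:\ N\succeq vv^\top\text{ for all }v\in K-K\bigr\},\qquad G\sim\mathcal N(0,I_d).
$$

The sharpest general lower bounds show that the covariance of a private estimator must satisfy a similar domination [13, 23]. This suffices for Euclidean error. It leaves a gap of $\sqrt{\log d}$ for maximum error and a polynomial gap for $\ell_1$ error. Two questions remain. Which quantity determines the optimal error without a loss in the dimension? For which norms is Gaussian noise optimal?

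We answer both through a Dirichlet eigenvalue. For $\Sigma\succeq0$, define

$$
\lambda(\Sigma)=\inf_{\psi\in H_0^1(B),\ \|\psi\|_{L^2}=1}\int\nabla\psi^\top\Sigma\,\nabla\psi,
\qquad
\Phi(K)=\sup_{P}\sqrt{\lambda(\operatorname{Cov}P)},
$$

where $P$ ranges over probability measures on $K$. For $\Sigma\succ0$, the number $\lambda(\Sigma)/2$ is the exponential rate at which Brownian motion with covariance $\Sigma$ escapes from $B$.

### 1.2 Main contributions

**R1: a dimension-free characterisation.** Theorem 3.3 places the optimal error between $c\Phi/(\varepsilon n)$ and $C\Phi\log(1/\delta)/(\varepsilon n)$ once $n\ge86d/\varepsilon$. The lower bound covers all mechanisms. The upper bound is achieved by unbiased additive noise and holds with probability one. To our knowledge, such a characterisation is new even for maximum error.

**R2: a Cramér–Rao inequality for every norm.** Theorem 4.1 shows that a random vector $Z$ with Fisher matrix $J$ satisfies $\mathbb E\|J^{-1/2}G\|\le C\sqrt{\log(2d)}\,\mathbb E\|Z\|$. Finite cotype removes the logarithm.

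**R3: the exact range of Gaussian optimality.** Theorem 4.2 shows that the largest value of $\Gamma/\Phi$ in dimension $d$ has order $\sqrt{\log(2d)}$. The ratio is bounded over the subspaces of a Banach space if and only if that space has finite cotype. Corollary 4.3 then determines the optimal error under concentrated privacy, up to universal constants, for every domain and every $\ell_p$ norm with $1\le p\le2$.

**R4: range counting.** For distribution functions on a $k$-dimensional grid of side $m$, Theorem 5.1 raises the factorisation lower bound $(\log m)^k$ to $(\log m)^{k+\eta_k}$, with $\eta_k>0$.

### 1.3 Relation to previous work

The geometric study of optimal private noise began with Hardt and Talwar [17]. Nikolov, Talwar and Zhang [22] proved that correlated Gaussian noise is optimal up to polylogarithmic factors in $\ell_2$ and $\ell_\infty$. For fixed $\delta$ and large $n$, Edmonds, Nikolov and Ullman [13] reduced these gaps to $O(1)$ and $O(\sqrt{\log d})$. Nikolov and Tang [23] treated arbitrary domains and unbiased mechanisms in $\ell_p$, $p\ge2$. Their lower bounds are instance-wise, whereas ours concern the worst dataset. Optimal Gaussian covariances for marginal queries appear in [18]. For the cube with maximum error, non-Gaussian mechanisms are known to remove the logarithm [11, 16].

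Fisher information and Schrödinger ground states have been used to design private noise, both with Fisher information as the privacy criterion [15] and in the scalar limit of small sensitivity [1]. Naor [21] connects Dirichlet eigenvalues with random partitions of normed spaces. Passing from arbitrary mechanisms to additive noise is an idea from [4, 13]. Our upper bound is a relative of the binomial mechanism [12]. That three convolutions turn bounded variation into finite Fisher information is due to Bobkov, Chistyakov and Götze [7].

The Gaussian comparison uses log-concavity of ground states [8], Caffarelli's contraction theorem [10] and the Maurey–Pisier inequality [25]. Related comparisons for log-concave vectors, and their consequences for mean width, appear in [6, 14, 24]. Theorem 4.1 assumes no log-concavity. Its cotype part parallels the classical comparison of Gaussian and Rademacher sums [20].

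For range counting, the factorisation norm has order $(\log m)^k$ [19]. This gives a lower bound of that order and an upper bound of order $(\log m)^{k+1/2}$. The sharp exponent $3/2$ in one dimension was obtained for continual counting by Bairaktari and Larsen [2]. We recover that exponent by a different argument, and the improvement we claim concerns $k\ge2$.

### 1.4 Organisation

Section 2 develops equivalent forms of $\Phi$. Section 3 characterises the private error, Section 4 compares it with Gaussian noise, and Section 5 treats range counting. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Frequency and Shift Profiles

### 2.1 Notation and conventions

The domain $K$ has at least two points, and $V$ denotes a compact subset of $\mathbb R^d$ containing a nonzero vector. We write $|\cdot|$ for the Euclidean norm and $\partial_v=v\cdot\nabla$. The constants $c,C>0$ are universal.

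Two datasets are neighbours if they differ in one record. Each of the following conditions is imposed on all neighbours $D,D'$.

- $M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(M(D)\in A)\le e^\varepsilon\,\mathbb P(M(D')\in A)+\delta$ for all Borel sets $A$.
- $M$ is *$\rho$-zCDP* if the Rényi divergence of each order $\alpha>1$ between $M(D)$ and $M(D')$ is at most $\rho\alpha$ [9].
- $M$ is *$\theta$-stable* if $d_{\rm TV}(M(D),M(D'))\le\theta$.

The first condition implies stability with $\theta=\varepsilon/2+\delta$. The second implies it with $\theta=\sqrt{\rho/2}$.

If $Z$ has density $f$ with $\sqrt f\in H^1(\mathbb R^d)$, its Fisher matrix is $J(Z)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^\top\succ0$. This matrix is convex under mixtures, and $J(Z)\succeq(\operatorname{Cov}Z)^{-1}$. We also use that $N\mapsto\mathbb E\|N^{1/2}G\|$ is subadditive and increasing in the Loewner order.

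### 2.2 Variational forms and finite reduction

Define

$$
\phi(V)=\inf_{\psi\in H^1_0(B),\ \|\psi\|_{L^2}=1}\ \max_{v\in V}\|\partial_v\psi\|_{L^2},
\qquad
\kappa(V)=\inf_f\ \Bigl(\int\|x\|f(x)\,dx\Bigr)\max_{v\in V}\|\partial_vf\|_{L^1},
$$

where $f$ ranges over probability densities in $W^{1,1}(\mathbb R^d)$. The product defining $\kappa$ is invariant under dilations of $f$. Convolution with a narrow Gaussian allows us to take $f$ smooth and positive.

**Proposition 2.1 (Duality and finite reduction).**

1. $\phi(V)^2=\max\{\lambda(\Sigma):\Sigma\in\operatorname{conv}\{vv^\top:v\in V\}\}$.
2. $\sqrt2\,\Phi(K)\le\phi(K-K)\le2\Phi(K)$.
3. Some $V'\subseteq V$ with at most $8d$ elements satisfies $\phi(V')\ge\phi(V)/3$.

**Proposition 2.2 (Equivalence of the profiles).** $\ \kappa(V)/2\le\phi(V)\le48\,\kappa(V)$.

Privacy constrains only finite shifts, and private noise may be supported on a lattice. The next theorem recovers control of derivatives at constant cost. Its proof smooths the noise with a near-minimiser of $\kappa$ itself and absorbs the resulting error.

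**Theorem 2.3 (From finite shifts to derivatives).** Let $0<\theta\le7/8$. If $d_{\rm TV}(Z,Z+v)\le\theta$ for every $v\in V$, then $\kappa(V)\le C\theta\,\mathbb E\|Z\|$.

### 2.3 A limitation of covariance arguments

**Example 2.4 (The cube with $\ell_1$ error).** Let $K=[-1,1]^d$. If $N$ is feasible for $\Gamma$, averaging $4v^\top N^{-1}v\le1$ over sign vectors gives $\sum_i1/N_{ii}\le\operatorname{tr}N^{-1}\le1/4$. Hence $\sum_i\sqrt{N_{ii}}\ge2d^{3/2}$ and $\Gamma(K)\ge cd^{3/2}$.

Now take $n=1$ and $a=\coth(\varepsilon/2)$. On input $x$, choose a uniform coordinate $i$ and return $\pm ad\,e_i$ with probabilities $(1\pm x_i/a)/2$. This mechanism is unbiased and $(\varepsilon,0)$-private, and its error is at most $(1+a)d$. Thus Gaussian optimality in $\ell_1$ needs a condition on $n$, even among unbiased mechanisms.

## 3 The Optimal Private Error

**Theorem 3.1 (Lower bound for stable mechanisms).** Let $0<\theta\le3/4$ and $n\ge64d/\theta$. Every $\theta$-stable mechanism satisfies

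$$
\operatorname{err}(M)\ge\frac{c\,\Phi(K)}{\theta n}.
$$

*Proof.* Apply Proposition 2.1 to $K-K$. This gives $V'=\{v_1,\dots,v_s\}$ with $s\le8d$ and $v_i=x_i-y_i$, where $x_i,y_i\in K$. Put $m=\lfloor8/\theta\rfloor$. For $h\in\{0,\dots,m\}^s$, let the $i$th block of $D_h$ consist of $h_i$ copies of $x_i$ followed by $m-h_i$ copies of $y_i$. Fill the remaining $n-sm\ge0$ positions with a fixed record. For uniform $H$, set

$$
Z=n\bigl(M(D_H)-\mu(D_H)\bigr).
$$

If $h_i\ge1$, then $D_h$ and $D_{h-e_i}$ are neighbours whose sums differ by $v_i$. The law of $Z+v_i$ given $H=h$ is therefore within $\theta$ of the law of $Z$ given $H=h-e_i$. The unpaired values of $H$ have mass $1/(m+1)$ on each side, so

$$
d_{\rm TV}(Z,Z+v_i)\le\theta+\frac1{m+1}\le\frac{9\theta}8\le\frac78.
$$

Propositions 2.1 and 2.2 and Theorem 2.3 now give

$$
\Phi(K)\le3\phi(V')\le144\,\kappa(V')\le C\theta\,\mathbb E\|Z\|\le C\theta n\operatorname{err}(M).\qquad\square
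$$

**Theorem 3.2 (Bounded unbiased noise).** Let $0<\varepsilon\le1$ and $0<\delta\le1/4$. There is a centred random vector $S$ with

$$
\|S\|\le C\,\Phi(K)\log(1/\delta)/\varepsilon\quad\text{almost surely}
$$

such that $D\mapsto\mu(D)+S/n$ is $(\varepsilon,\delta)$-private for every $n$.

Taking $\theta=3\varepsilon/4$ in Theorem 3.1 yields the characterisation.

**Theorem 3.3 (Dimension-free characterisation).** Let $0<\varepsilon\le1$, $0<\delta\le\varepsilon/4$ and $n\ge86d/\varepsilon$. For every compact domain and every norm,

$$
\frac{c\,\Phi(K)}{\varepsilon n}\le\operatorname{opt}_{\varepsilon,\delta}(K,n)\le\frac{C\,\Phi(K)\log(1/\delta)}{\varepsilon n}.
$$

The same bounds hold for the optimum over unbiased mechanisms.

For the maximum norm, the test function $\psi(x)=\prod_i\cos(\pi x_i/2)$ gives

$$
\lambda(\Sigma)\le\frac{\pi^2}4\operatorname{tr}\Sigma.\tag{1}
$$

**Remark 3.4 (Dependence on $\delta$ and $n$).** For $d=1$, the Laplace mechanism attains the lower bound for every $\delta$. For histograms, $K=\{0,e_1,\dots,e_d\}$, inequality (1) gives $\Phi\le\pi/2$ in the maximum norm. The optimal error for $\varepsilon=1$ and $d\ge1/\delta$ has order $\log(1/\delta)/n$ [30], so the upper bound is also attained.

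In the Euclidean norm, the same domain has $\Phi\asymp\sqrt d$ by Theorem 4.2. For fixed $\varepsilon$ and $\delta$, perturbing and thresholding only the occupied bins [30] gives error $O(n^{-1/2})$. The requirement $n\gtrsim d$ therefore cannot be weakened in general.

## 4 Fisher Information and Gaussian Optimality

### 4.1 A Cramér–Rao inequality for every norm

A norm has cotype $q\ge2$ with constant $C_q$ if

$$
\Bigl(\sum_j\|y_j\|^q\Bigr)^{1/q}\le C_q\,\mathbb E\Bigl\|\sum_j\xi_jy_j\Bigr\|
$$

for all finite sequences $(y_j)$, where the $\xi_j$ are independent uniform signs. Increasing $q$ preserves this property, so we take $q$ to be an integer.

**Theorem 4.1 (Cramér–Rao inequality in a normed space).** If $Z$ has Fisher matrix $J$, then

$$
\mathbb E\|J^{-1/2}G\|\le384\sqrt{\log(2d)}\;\mathbb E\|Z\|.
$$

If the norm has cotype $q$ with constant $C_q$, the factor $384\sqrt{\log(2d)}$ may be replaced by $6(100\pi qC_q^2)^q$.

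The proof replaces $Z$ by the ground state of an anisotropic Schrödinger operator. The new law is a contraction of the standard Gaussian that almost preserves the variance in every direction.

### 4.2 The price of Gaussian noise

The privacy of additive Gaussian noise depends only on the largest Mahalanobis length of a vector in $K-K$. The optimal error among such mechanisms is therefore $\sigma\Gamma(K)/n$, where $\sigma$ is the standard deviation needed for one scalar query of sensitivity one. Under $\rho$-zCDP, $\sigma=(2\rho)^{-1/2}$.

**Theorem 4.2 (Gaussian optimality and cotype).**

1. For every domain and norm, $c\,\Phi(K)\le\Gamma(K)\le C\sqrt{\log(2d)}\,\Phi(K)$.
2. For the Euclidean unit ball with maximum error, $\Gamma(K)\ge c\sqrt{\log(2d)}\,\Phi(K)$.
3. Let $Y$ be a Banach space. The ratio $\Gamma/\Phi$ is bounded over all domains in all finite-dimensional subspaces of $Y$ if and only if $Y$ has finite cotype. The bound then depends only on $q$ and $C_q$.

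*Proof.* If $N\succ0$ is feasible for $\Gamma$, the density $f$ of $N^{1/2}G$ satisfies $\|\partial_vf\|_{L^1}\le(v^\top N^{-1}v)^{1/2}\le1$ on $K-K$. Hence $\kappa(K-K)\le\Gamma(K)$, and Propositions 2.1 and 2.2 give the lower bound in part 1.

Conversely, fix $a>\phi(K-K)$. Choose an admissible $\psi$ with $\|\partial_v\psi\|_{L^2}\le a$ on $K-K$, and let $Z$ have density $\psi^2$. Then $\|Z\|\le1$ and $v^\top J(Z)v\le4a^2$, so $4a^2J(Z)^{-1}$ is feasible for $\Gamma$. Theorem 4.1 gives the upper bound in part 1 and the sufficiency in part 3.

In part 2, feasibility means $N\succeq4I$, so $\Gamma=2\,\mathbb E\max_i|G_i|$. On the other hand, $\Phi\le\pi/2$ by (1).

Finally, a space without finite cotype contains a $2$-isomorphic copy of every $\ell_\infty^d$ [20]. Both $\Gamma$ and $\Phi$ are monotone and homogeneous in the norm, so part 2 gives the necessity in part 3. $\square$

**Corollary 4.3 (Concentrated privacy).** Let $0<\rho\le1$ and $n\ge86d/\sqrt\rho$. The optimal $\rho$-zCDP error, with or without the requirement of unbiasedness, satisfies

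$$
\frac{c\,\Gamma(K)}{n\sqrt{\rho\log(2d)}}\le\operatorname{opt}_\rho(K,n)\le\frac{\Gamma(K)}{n\sqrt{2\rho}}.
$$

For $\ell_p$ and Schatten-$p$ norms with $1\le p\le2$, the logarithm may be omitted. In particular, for these $\ell_p$ norms,

$$
\operatorname{opt}_\rho(K,n)\asymp\frac1{n\sqrt\rho}\,\inf\Bigl\{\Bigl(\sum_iN_{ii}^{p/2}\Bigr)^{1/p}:N\succeq vv^\top\text{ for all }v\in K-K\Bigr\}
$$

with universal constants.

*Proof.* Combine Theorem 3.1, at $\theta=3\sqrt\rho/4$, with Theorem 4.2. The listed norms have cotype $2$ with a universal constant [28]. The last formula follows from the equivalence of Gaussian moments. $\square$

## 5 Range Counting and the Brownian Sheet

Let $Q_m=\{1/m,2/m,\dots,1\}^k$. For $x\in Q_m$, define $v_x\in\mathbb R^{Q_m}$ by $v_x(t)=\mathbf 1\{x\le t\}$, using the coordinatewise order. Put $K_{m,k}=\{0\}\cup\{v_x:x\in Q_m\}$, where $0$ represents an empty record. The mean of a dataset is its empirical distribution function, and we measure error in the maximum norm.

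Let $W$ be the Brownian sheet on $[0,1]^{k+1}$. We use the following small-ball estimate: there are $c_k,\eta_k>0$ such that, for all sufficiently small $r$,

$$
-\log\mathbb P\bigl(\sup|W|<r\bigr)\ge c_k\,r^{-2}\bigl(\log(1/r)\bigr)^{2k+2\eta_k}.\tag{2}
$$

Talagrand [27] proved this with $\eta_1=1/2$. The case $k\ge2$ is due to Bilyk, Lacey and Vagharshakyan [5]. The small-ball conjecture asserts that $\eta_k=1/2$ is valid for every $k$.

**Theorem 5.1 (Lower bound for range counting).** Let $\eta_k$ satisfy (2), and let $m\ge2$. For $0<\varepsilon\le1$, $0<\delta\le\varepsilon/4$ and $n\ge86m^k/\varepsilon$,

$$
\operatorname{opt}_{\varepsilon,\delta}(K_{m,k},n)\ge c_k'\,\frac{(\log m)^{k+\eta_k}}{\varepsilon n},
$$

where $c_k'>0$ is independent of $m,n,\varepsilon$ and $\delta$.

Thus the factorisation norm underestimates the private error by a power of $\log m$ for every $k$.

## 6 Discussion, Limitations, and Open Problems

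**Unconditional conclusions.** For fixed $\delta$ and $n\gtrsim d/\varepsilon$, the frequency $\Phi$ determines the optimal error up to constants in every norm. Gaussian noise loses at most a factor of order $\sqrt{\log d}$. The loss is unbounded precisely in spaces that contain $\ell_\infty^d$ uniformly.

**Conditional conclusions.** Under the small-ball conjecture, Theorem 5.1 matches the Gaussian upper bound $(\log m)^{k+1/2}$. Without it, the exact exponent for $k\ge2$ remains undetermined.

**Open problems.** We do not determine where a given instance lies within the factor $\log(1/\delta)$, and we do not treat $n\ll d/\varepsilon$. Under zCDP, a gap of $\sqrt{\log d}$ remains for general norms. Although $\lambda$ is concave, we give no efficient algorithm for computing $\Phi$ or for sampling the noise of Theorem 3.2.

## Appendix A. Proofs for Frequency and Shift Profiles

### A.1 Proof of Proposition 2.1

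Let $\mathcal J$ be the set of symmetric matrices that dominate $\int\nabla\psi\nabla\psi^\top$ for some admissible $\psi$. This set is convex. Indeed, $\psi=(t\psi_1^2+(1-t)\psi_2^2)^{1/2}$ is admissible, and by Cauchy–Schwarz

$$
(\partial_v\psi)^2\le t(\partial_v\psi_1)^2+(1-t)(\partial_v\psi_2)^2.
$$

Put $\mathcal C=\operatorname{conv}\{vv^\top:v\in V\}$. Then

$$
\phi(V)^2=\inf_{A\in\mathcal J}\max_{\Sigma\in\mathcal C}\operatorname{tr}(A\Sigma),
\qquad
\lambda(\Sigma)=\inf_{A\in\mathcal J}\operatorname{tr}(A\Sigma).
$$

Since $\mathcal C$ is compact and convex, the minimax theorem proves part 1.

For part 2, note that $\lambda$ is increasing and positively homogeneous. If $x,x'$ are independent with law $P$, then $\mathbb E(x-x')(x-x')^\top=2\operatorname{Cov}P$. This proves the first inequality. Conversely, let $\Sigma=\sum_iw_i(x_i-y_i)(x_i-y_i)^\top$ be a convex combination. The measure $P=\frac12\sum_iw_i(\delta_{x_i}+\delta_{y_i})$ has $\operatorname{Cov}P\succeq\Sigma/4$, which proves the second.

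For part 3 we use the theorem of Batson, Spielman and Srivastava [3]. For finitely many $u_i\in\mathbb R^{d+1}$, it provides $s_i\ge0$, at most $4(d+1)$ of them nonzero, such that

$$
\sum_iu_iu_i^\top\preceq\sum_is_iu_iu_i^\top\preceq9\sum_iu_iu_i^\top.
$$

Write a maximiser in part 1 as $\Sigma=\sum_iw_iv_iv_i^\top$, and take $u_i=\sqrt{w_i}\,(v_i,1)$. The two diagonal blocks give $\sum_is_iw_iv_iv_i^\top\succeq\Sigma$ and $\sum_is_iw_i\le9$. Part 1, applied to $V'=\{v_i:s_i>0\}$, yields $\phi(V')^2\ge\lambda(\Sigma)/9$. $\square$

### A.2 Proof of Proposition 2.2

For admissible $\psi$, the density $f=\psi^2$ is supported in $\overline B$ and satisfies $\|\partial_vf\|_{L^1}\le2\|\partial_v\psi\|_{L^2}$. Hence $\kappa\le2\phi$.

For the converse, fix $\kappa'>\kappa(V)$. Choose a smooth positive density $g$ with $\|\partial_vg\|_{L^1}\le1$ on $V$ and $\int\|x\|g\le\kappa'$. Put $f=g*g*g$ and $R=\int\|x\|f\le3\kappa'$. Placing one derivative on each factor gives

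$$
\|\partial_v^jf\|_{L^1}\le1\qquad(j=1,2,3,\ v\in V).
$$

We first bound the directional Fisher information. Fix $v\in V$ and let $F(x)=\max_{|t|\le1}|\partial_v^2f(x+tv)|$. Then

$$
\int F\le\|\partial_v^2f\|_{L^1}+2\|\partial_v^3f\|_{L^1}\le3.
$$

Taylor's formula and $f\ge0$ give $|\partial_vf|\le f/t+tF/2$ for $0<t\le1$. The choice $t^2=f/(f+F/2)$ yields $(\partial_vf)^2/f\le4f+2F$. Consequently $\|\partial_v\sqrt f\|_{L^2}\le\sqrt{10}/2<2$.

We next bound $\|v\|$. Let $y$ be a linear functional of norm one with $y(v)=\|v\|$, and let $h(x)$ be $y(x)/(2R)$ clipped to $[-1,1]$. By Markov's inequality, $\{|y|<2R\}$ has $f$-mass at least $1/2$. Therefore

$$
\frac{\|v\|}{4R}\le\int f\,\partial_vh=-\int h\,\partial_vf\le1.
$$

Finally, put $\chi(x)=(1-\|x\|/(2R))_+$ and $\psi=\chi\sqrt f\in H_0^1(2RB)$. Then

$$
\|\psi\|_{L^2}\ge\int\chi f\ge\frac12,
\qquad
\|\partial_v\psi\|_{L^2}\le2+\frac{\|v\|}{2R}\le4.
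$$

Normalising and rescaling to $B$ gives $\phi(V)\le16R\le48\kappa'$. $\square$

### A.3 Proof of Theorem 2.3

Let $\nu$ be the law of $Z$, and assume $\mathbb E\|Z\|<\infty$.

Suppose first that $\theta\le1/64$. Put $b=2\sqrt\theta$ and fix $\kappa'>\kappa(V)$. By dilation, there is a smooth density $g$ with $\|\partial_vg\|_{L^1}\le b$ on $V$ and $\int\|x\|g\le\kappa'/b$. The density $f=\nu*g*g$ satisfies

$$
\|f(\cdot+v)-f\|_{L^1}\le2\theta,\qquad\|\partial_v^2f\|_{L^1}\le b^2.
$$

Taylor's formula reads

$$
\partial_vf=f(\cdot+v)-f-\int_0^1(1-t)\,\partial_v^2f(\cdot+tv)\,dt,
$$

so $\|\partial_vf\|_{L^1}\le2\theta+b^2/2=4\theta$. Using $f$ in the definition of $\kappa$ gives

$$
\kappa(V)\le4\theta\Bigl(\mathbb E\|Z\|+\frac{2\kappa'}b\Bigr)
=4\theta\,\mathbb E\|Z\|+4\sqrt\theta\,\kappa'
\le4\theta\,\mathbb E\|Z\|+\frac{\kappa'}2.
$$

Since $\kappa(V)$ is finite, letting $\kappa'\downarrow\kappa(V)$ proves $\kappa(V)\le8\theta\,\mathbb E\|Z\|$.

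Now suppose $1/64<\theta\le7/8$. Let $S$ be the sum of $k=2^{15}$ independent copies of $Z$. Fix $v\in V$, and write $\tau_v$ for translation by $v$. The measure $\omega=\nu\wedge\tau_{-v}\nu$ has mass at least $1/8$, and $\nu\ge(\omega+\tau_v\omega)/2$. Thus, with probability $1/8$, a copy of $Z$ contains an independent summand that is uniform on $\{0,v\}$.

Conditionally on the number $j\sim\operatorname{Bin}(k,1/8)$ of such copies, $S$ contains an independent summand $\operatorname{Bin}(j,1/2)\,v$. A unit shift moves this binomial law in total variation by its largest atom, which is at most $(j+1)^{-1/2}$. Hence

$$
d_{\rm TV}(S,S+v)\le\Bigl(\mathbb E\frac1{j+1}\Bigr)^{1/2}\le\sqrt{8/k}=\frac1{64}.
$$

The first case, applied to $S$, gives $\kappa(V)\le k\,\mathbb E\|Z\|/8\le8k\theta\,\mathbb E\|Z\|$. $\square$

## Appendix B. Proof for the Bounded-Noise Mechanism

**Lemma B.1 (Sums of uniform variables).** Let $U$ be a sum of $r\ge8$ independent variables uniform on $[-1,1]$. For $0<\varepsilon\le1$ and every Borel set $A$,

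$$
\mathbb P(U\in A)\le e^\varepsilon\,\mathbb P(U+\varepsilon/9\in A)+2e^{-r/128}.
$$

*Proof.* The density $g$ of $U$ is even, log-concave and at most $1/2$. Since $(r/2)\,g(r/2)\ge\mathbb P(U\ge r/2)\ge4^{-r}$, we have $g(r/2)\ge8^{-r}$. By convexity, the slope of $-\log g$ on $[-r/4,r/4]$ is at most $4\log8<9$ in absolute value. Thus $g(u)\le e^\varepsilon g(u-\varepsilon/9)$ for $|u|\le r/8$. Hoeffding's inequality gives $\mathbb P(|U|>r/8)\le2e^{-r/128}$. $\square$

*Proof of Theorem 3.2.* Write $\phi=\phi(K-K)$, which is positive by the Poincaré inequality. Choose $\psi\in C_c^\infty(B)$ with $\|\psi\|_{L^2}=1$ and $\|\partial_v\psi\|_{L^2}\le2\phi$ on $K-K$. Put

$$
L=9/\varepsilon,\qquad R=16L\phi,\qquad r=\lceil128\log(3/\delta)\rceil.
$$

Let $f$ be the density obtained by dilating $\psi^2$ by $R$. It is supported in $RB$ and satisfies $\|\partial_vf\|_{L^1}\le1/(4L)$ on $K-K$. Let $S_0$ be the sum of $4r$ independent samples from $f$, and set $S=S_0-\mathbb ES_0$. Then $\|S\|\le8rR$, which is the stated bound.

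To prove privacy, fix $v\in K-K$ and define $f_0(x)=\min_{|t|\le L}f(x+tv)$. Then

$$
\int f_0\ge1-2L\|\partial_vf\|_{L^1}\ge\frac12,
\qquad
f(x)\ge\frac1{2L}\int_{-L}^Lf_0(x-tv)\,dt.
$$

Thus, with probability $1/2$, a sample from $f$ contains an independent summand uniform on the segment $[-Lv,Lv]$. By Hoeffding's inequality, at least $r$ of the $4r$ samples do so, except with probability $e^{-r/2}$.

Conditionally on that event, $S=S'+LUv$, where $U$ is as in Lemma B.1 and is independent of $S'$. Translating $S$ by $v$ amounts to translating $U$ by $\varepsilon/9$. Therefore

$$
\mathbb P(S\in A)\le e^\varepsilon\,\mathbb P(S+v\in A)+2e^{-r/128}+e^{-r/2}
\le e^\varepsilon\,\mathbb P(S+v\in A)+\delta.
$$

The decomposition depends on $v$, but the law of $S$ does not. The sums of neighbouring datasets differ by an element of $K-K$, so the mechanism is private. $\square$

## Appendix C. Proofs for Fisher Information and Gaussian Optimality

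Let $\gamma$ be the standard Gaussian measure and $G'$ an independent copy of $G$. We use three published results.

- **Caffarelli [10].** If a probability measure has a log-concave density with respect to $\gamma$, it is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function.
- **Maurey–Pisier [25].** For a Lipschitz map $F$ from $\mathbb R^d$ into a finite-dimensional normed space,
$$
\mathbb E\|F(G)-\mathbb EF(G)\|\le\frac\pi2\,\mathbb E\Bigl\|\sum_iG_i'\,\partial_iF(G)\Bigr\|.\tag{3}
$$
- **Gaussian matrix series [29].** For symmetric $d\times d$ matrices $A_i$,
$$
\mathbb E\Bigl\|\sum_iG_iA_i\Bigr\|_{\rm op}\le\sqrt{2\log(2d)}\,\Bigl\|\sum_iA_i^2\Bigr\|_{\rm op}^{1/2}.\tag{4}
$$

### C.1 Replacement by a Gaussian Contraction

**Lemma C.1.** Suppose $J(Z)\preceq I$ and $\mathbb E\|Z\|<\infty$. For every $0<\eta<1$ there is a Lipschitz map $T:\mathbb R^d\to\mathbb R^d$, with symmetric Jacobian $0\preceq\nabla T\preceq I$ almost everywhere, such that

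$$
\mathbb ET(G)=0,\qquad\mathbb E\nabla T(G)\succeq(1-\eta)I,\qquad\mathbb E\|T(G)\|\le\frac3\eta\,\mathbb E\|Z\|.
$$

*Proof.* We first construct a law with bounded covariance as well as bounded Fisher matrix. Put

$$
Z_1=\sqrt2\,Z/\eta,\qquad Y=Z_1+G,\qquad Z_2=Z_1-\mathbb E[Z_1\mid Y],
$$

where $G$ is independent of $Z$. Then $\mathbb E\|Z_2\|\le2\sqrt2\,\eta^{-1}\mathbb E\|Z\|$ and $\mathbb EZ_2Z_2^\top\preceq\mathbb E(Z_1-Y)(Z_1-Y)^\top=I$.

If $s$ is the score function of $Z_1$, the score of its conditional law given $Y$ is $s(Z_1)+G$. These conditional laws have average Fisher matrix $J(Z_1)+I$. The law of $Z_2$ is a mixture of their translates. Hence

$$
J(Z_2)+\mathbb EZ_2Z_2^\top\preceq\beta I,\qquad\beta=2+\eta^2/2.\tag{5}
$$

We next solve a penalised variational problem. For $\psi\in H^1(\mathbb R^d)$ with $|x|\psi\in L^2$ and $\|\psi\|_{L^2}=1$, put

$$
\mathsf M(\psi)=\int\bigl(4\nabla\psi\nabla\psi^\top+xx^\top\psi^2\bigr),
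\qquad
\mathcal I(\psi)=\int\|x\|\psi^2+\zeta\operatorname{tr}\exp\frac{\mathsf M(\psi)-\beta I}\zeta,
$$

where $\zeta>0$. A minimising sequence is bounded in this weighted Sobolev space, which embeds compactly in $L^2$. Pass to a subsequence along which the functions converge weakly to $\psi$ and the matrices converge to $\mathsf M_\infty$. Weak lower semicontinuity gives $\mathsf M(\psi)\preceq\mathsf M_\infty$, and the trace exponential is increasing. Thus $\psi$ is a minimiser. Replacing it by $|\psi|$, we may assume $\psi\ge0$.

By (5), $\mathcal I(\psi)\le\mathbb E\|Z_2\|+\zeta d$. In particular,

$$
\lambda_{\max}(\mathsf M(\psi))\le\beta+\zeta\log\bigl(d+\mathbb E\|Z_2\|/\zeta\bigr).
$$

Let $X$ have density $\psi^2$. For sufficiently small $\zeta$,

$$
\mathbb E\|X\|\le\frac3\eta\,\mathbb E\|Z\|,
\qquad
J(X)+\mathbb EXX^\top\preceq(2+\eta^2)I.\tag{6}
$$

We now identify the minimiser. By the Euler–Lagrange equation, $\psi$ is an eigenfunction of

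$$
\mathcal H=-4\operatorname{div}(A\nabla)+x^\top Ax+\|x\|,
\qquad
A=\exp\frac{\mathsf M(\psi)-\beta I}\zeta\succ0.
$$

This operator has compact resolvent, and its lowest eigenvalue is simple with a positive eigenfunction [26, Chapter XIII]. A nonnegative eigenfunction cannot be orthogonal to that one, so $\psi$ is the ground state. By simplicity it is even, and $\mathbb EX=0$.

Log-concavity follows by the argument of Brascamp and Lieb [8]. The substitution $\psi=e^{-|x|^2/4}\varphi$ turns $\mathcal H-2\operatorname{tr}A$ into $-\mathcal L+\|x\|$ on $L^2(\gamma)$, where $\mathcal L=4\operatorname{div}(A\nabla)-4Ax\cdot\nabla$. The semigroup of $\mathcal L$ is

$$
e^{t\mathcal L}h(x)=\mathbb E\,h\bigl(e^{-4tA}x+(I-e^{-8tA})^{1/2}G\bigr).
$$

It preserves log-concavity by Prékopa's theorem, as does multiplication by $e^{-t\|x\|}$. Log-concavity also passes to almost-everywhere limits. By the Trotter product formula, $e^{t(\mathcal L-\|x\|)}1$ is log-concave. After normalisation it converges in $L^2(\gamma)$ to $\varphi$ as $t\to\infty$. Hence $X$ has a log-concave density with respect to $\gamma$.

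Finally, Caffarelli's theorem provides $T$ with $T(G)\sim X$ and $0\preceq\nabla T\preceq I$. By (6) and $J(X)\succeq(\operatorname{Cov}X)^{-1}$, every eigenvalue $u$ of $\operatorname{Cov}X$ satisfies $u+1/u\le2+\eta^2$. This gives $(1-u)^2\le\eta^2u$, so $u\ge1-\eta$. The Gaussian Poincaré inequality then yields

$$
(1-\eta)I\preceq\operatorname{Cov}X\preceq\mathbb E[\nabla T(G)^2]\preceq\mathbb E\nabla T(G).\qquad\square
$$

### C.2 Random Covariances under Finite Cotype

Write $w(Q)=\mathbb E_G\|Q^{1/2}G\|/\mathbb E\|G\|$ for $Q\succeq0$.

**Lemma C.2.** Suppose the norm has cotype $q$ with constant $C_q$. If a random matrix satisfies $0\preceq H\preceq I$ and $\mathbb EH\preceq\eta I$, then $\mathbb Ew(H)\le100\,qC_q^2\,\eta^{1/q}$.

*Proof.* Let $\Lambda$ be the least constant such that $\mathbb Ew(H)\le\Lambda\eta^{1/q}$ for all $\eta>0$ and all such $H$. It is finite, because $w(H)\le\min\{1,\sqrt{\operatorname{tr}H}\}$ gives $\Lambda\le d^{1/q}$. For $\eta\ge1$ the constant $1$ suffices.

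Let $\eta<1$ and $k=\lfloor1/\eta\rfloor\ge1/(2\eta)$. Put $Q=H_1+\dots+H_k$, where the $H_j$ are independent copies of $H$. Apply the cotype inequality to the independent symmetric vectors $H_j^{1/2}G^{(j)}$, with $G^{(j)}$ standard Gaussian. Together with Jensen's inequality, this gives

$$
k^{1/q}\,\mathbb Ew(H)\le C_q\,\mathbb Ew(Q).\tag{7}
$$

We claim that $\mathbb EQ^q\preceq(3q)^qI$. Consider square-integrable $\mathbb R^d$-valued functions of $(H_1,\dots,H_k)$. Let $\Pi$ be the orthogonal projection onto sums of functions that each depend on at most $q$ variables, and let $\mathbb E_j$ integrate out $H_j$. For $F=\Pi F$, the Hoeffding decomposition gives $\sum_j\mathbb E|F-\mathbb E_jF|^2\le q\,\mathbb E|F|^2$. Since $\mathbb E_jF$ is independent of $H_j$,

$$
\mathbb E\langle F,QF\rangle
\le2\sum_j\Bigl(\eta\,\mathbb E|\mathbb E_jF|^2+\mathbb E|F-\mathbb E_jF|^2\Bigr)
\le(2+2q)\,\mathbb E|F|^2.
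$$

Thus the positive operator $\Pi Q\Pi$ has norm at most $3q$. For a constant vector $u$, each $Q^ju$ with $j\le q$ lies in the range of $\Pi$. Hence $Q^qu=(\Pi Q\Pi)^qu$, and the claim follows.

Fix $t>0$, and let $P_l$ be the spectral projection of $Q$ onto $(2^lt,\infty)$. Then

$$
Q\preceq tI+\sum_{l\ge0}2^lt\,P_l,
\qquad
\mathbb EP_l\preceq\Bigl(\frac{3q}{2^lt}\Bigr)^qI.
$$

Subadditivity of $w$ and the definition of $\Lambda$ give

$$
\mathbb Ew(Q)\le\sqrt t+\sum_{l\ge0}\frac{3q\Lambda}{\sqrt{2^lt}}\le\sqrt t+\frac{11q\Lambda}{\sqrt t}.
$$

Insert this in (7) with $\sqrt t=32qC_q$, and take the supremum over $H$ and $\eta$. We obtain $\Lambda\le32\sqrt2\,qC_q^2+\Lambda/2$, which proves the lemma. $\square$

### C.3 Proof of Theorem 4.1

Replace $Z$ by $J^{1/2}Z$ and the norm by $\|J^{-1/2}\cdot\|$. This preserves the cotype constants, so we may assume $J=I$ and $\mathbb E\|Z\|<\infty$.

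For the general bound, take $T$ from Lemma C.1 with $\eta=1/2$. Put $a=(16\sqrt{\log(2d)})^{-1}$ and $b=\sqrt{1-a^2}$, and define

$$
U(x)=\mathbb E\,T(ax+bG'),\qquad A(x)=\mathbb E\,\nabla T(ax+bG').
$$

Then $\nabla U=aA$, and $\bar A=\mathbb EA(G)\succeq I/2$. Gaussian integration by parts gives

$$
\partial_iA(x)=\frac ab\,\mathbb E\bigl[G_i'\,\nabla T(ax+bG')\bigr].
$$

For a unit vector $u$, Bessel's inequality yields

$$
\sum_i|\partial_iA(x)u|^2\le\frac{a^2}{b^2}\,\mathbb E|\nabla T(ax+bG')u|^2\le\frac{a^2}{b^2}.
$$

Apply (3) to $A$ in the operator norm, and then apply (4). This gives

$$
\mathbb E\|A(G)-\bar A\|_{\rm op}\le\frac{\pi a}{2b}\sqrt{2\log(2d)}.
$$

The map $F(x)=U(x)/a-\bar Ax$ has Gaussian mean zero and Jacobian $A-\bar A$. A second application of (3), now in the error norm, gives

$$
\mathbb E\|F(G)\|
\le\frac\pi2\,\mathbb E\|A(G)-\bar A\|_{\rm op}\;\mathbb E\|G\|
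\le\frac{\pi^2\sqrt2}{64\,b}\,\mathbb E\|G\|
\le\frac14\,\mathbb E\|G\|.
$$

Since $\mathbb E\|\bar AG\|\ge\frac12\mathbb E\|G\|$, Jensen's inequality yields

$$
6\,\mathbb E\|Z\|\ge\mathbb E\|T(G)\|\ge\mathbb E\|U(G)\|\ge\frac a4\,\mathbb E\|G\|.
$$

This proves the first assertion.

For the cotype bound, use Lemma C.1 with $\eta=(100\pi qC_q^2)^{-q}$. The matrix $H=(I-\nabla T(G))^2$ satisfies $0\preceq H\preceq I$ and $\mathbb EH\preceq\eta I$. By (3) and Lemma C.2,

$$
\mathbb E\|G-T(G)\|\le\frac\pi2\,\mathbb Ew(H)\,\mathbb E\|G\|\le\frac12\,\mathbb E\|G\|.
$$

Hence $\mathbb E\|G\|\le2\,\mathbb E\|T(G)\|\le6\eta^{-1}\,\mathbb E\|Z\|$. $\square$

## Appendix D. Proof for Range Counting

*Proof of Theorem 5.1.* The vectors $v_x$ belong to $K_{m,k}-K_{m,k}$ and form a basis of $\mathbb R^{Q_m}$. The matrix $\Sigma=m^{-k}\sum_xv_xv_x^\top$ is therefore positive definite, and its entries are

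$$
\Sigma_{s,t}=\prod_{i=1}^k\min(s_i,t_i).
$$

Proposition 2.1 gives $4\Phi(K_{m,k})^2\ge\lambda(\Sigma)$. It remains to bound this eigenvalue.

The process $W_u=(W(u,t))_{t\in Q_m}$ is a Brownian motion with covariance $\Sigma$. Put $r=m^{-1/4}$. Let $h(x)$ be the probability that $x+W_u\in rB$ for all $u\in[0,1]$, and let $\psi\ge0$ be the principal Dirichlet eigenfunction of $-\frac12\operatorname{div}(\Sigma\nabla)$ on $rB$. Symmetry of the killed semigroup gives

$$
\int\psi h=e^{-\lambda(\Sigma)/(2r^2)}\int\psi.
$$

By Anderson's inequality, $h(x)\le h(0)$. Hence $h(0)\ge e^{-\lambda(\Sigma)/(2r^2)}$.

Let $\widetilde W(u,\cdot)$ be the multilinear interpolant of $W(u,\cdot)$ on $\{0,1/m,\dots,1\}^k$. The sheet vanishes on the coordinate faces, so $\sup|\widetilde W|=\sup_u\|W_u\|$. For each grid point $s$, the function $t\mapsto\prod_i\min(s_i,t_i)$ equals its own interpolant. Thus $W-\widetilde W$ is uncorrelated with the grid process, and hence independent of it.

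The sheet is almost surely Hölder continuous of order $1/3$. For all sufficiently large $m$, we therefore have $\sup|W-\widetilde W|\le r$ with probability at least $1/2$. It follows that

$$
\mathbb P\bigl(\sup|W|<2r\bigr)\ge\tfrac12\,e^{-\lambda(\Sigma)/(2r^2)}.
$$

Comparison with (2) gives, for large $m$,

$$
\lambda(\Sigma)\ge\frac{c_k}2\Bigl(\log\frac1{2r}\Bigr)^{2k+2\eta_k}-2r^2\log2.
$$

Thus $\Phi(K_{m,k})\ge c_k''(\log m)^{k+\eta_k}$. Decreasing $c_k''$ covers the finitely many remaining values of $m$. Theorem 3.3, with $d=m^k$, completes the proof. $\square$

## References

1. W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut and L. Sankar. Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. *ISIT*, 2023.
2. K. Bairaktari and K. G. Larsen. The binary tree mechanism is optimal for approximate differentially private continual counting. Preprint, 2026.
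3. J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
4. A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
5. D. Bilyk, M. Lacey and A. Vagharshakyan. On the small ball inequality in all dimensions. *J. Funct. Anal.* 254, 2008.
6. P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
7. S. Bobkov, G. Chistyakov and F. Götze. Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159, 2014.
8. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
9. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
10. L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.
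11. Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
12. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006.
13. A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020. arXiv:1911.08339.
14. R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
15. F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica* 99, 2019.
16. B. Ghazi, R. Kumar and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. *COLT*, 2021.
17. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
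18. C. J. Lebeda, A. Nikolov and H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499, 2025.
19. J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.
20. B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58, 1976.
21. A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Mem. Eur. Math. Soc., 2024.
22. A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
23. A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024. arXiv:2301.13850.
24. G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. Preprint, 2026.
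25. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
26. M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV*. Academic Press, 1978.
27. M. Talagrand. The small ball problem for the Brownian sheet. *Ann. Probab.* 22, 1994.
28. N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.* 50, 1974.
29. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
30. S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.
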